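\documentclass[letterpaper,12pt,reqno]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bb}[1]{\mathbb{#1}}
\newcommand{\eps}{\varepsilon}

\title{Deep Networks Separate the Learning Coefficient\\ from Kolmogorov Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Troiani and Murfet bounded the Solomonoff code length of $n$ samples by the Bayesian free
energy of any computable model, in which the learning coefficient $\lambda$ multiplies
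$\log n$. We ask what $\lambda$ measures when a deep network learns a Boolean function $f$
from noisy labels. Our networks are fully connected, have an analytic non-polynomial
activation and a uniform prior on a large box of weights, and are big enough to simulate a
circuit for $f$. For a recurrent network with $d$ weights and $T\ge T_0+3$ iterations, where
$T_0$ is the running time of the circuit, every non-constant target of this kind has
\[
1\ \le\ \lambda\ \le\ 1+\frac{d}{T-T_0-2}.
\]
Thus $\lambda\to1$, however complex $f$ is. For almost all noise rates the limit is the
coefficient of $\log n$ in the Solomonoff code length itself. For a feedforward network of
width $H$, $\log_2d$ spare layers give $\lambda\le7(H+1)$. This is sharp up to a constant
factor for every $f$, for activations such as $\tanh$ and GELU and widths at most
proportional to the input length. The Kolmogorov complexity of $f$ appears instead in the
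remainder of Watanabe's free energy formula. We give recurrent $\tanh$ networks in which,
for all but a vanishing fraction of functions, the expected remainder is at least
$\lambda\log n$ from $n=O(d\log d)$ up to $n=e^{\Omega(d)}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The Solomonoff distribution $M$ gives a binary string $z$ the probability that a universal
machine, fed random bits, prints something beginning with $z$
\cite{HutterQuarelCatt,LiVitanyi}. A hypothesis $f$ enters $M$ with weight about
$2^{-\mathcal K(f)}$, where $\mathcal K$ is Kolmogorov complexity. For $M$, to be simple is
to have a short description.

Bayesian learning comes with a different measure. Let $p(\cdot\mid w)$ be an analytic model
with prior $\phi$ on $W\subseteq\bb R^d$, and let $X^n=X_1\cdots X_n$ be drawn i.i.d.\ from
$p(\cdot\mid w_0)$. Watanabe \cite{Watanabe2009} showed that the evidence
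$Z_n=\int\prod_ip(X_i\mid w)\,d\phi(w)$ has free energy
\begin{equation}
\label{eq:watanabe}
F_n:=-\log Z_n=nL_n(w_0)+\lambda\log n-(m-1)\log\log n+O_{\bb P}(1).
\end{equation}
Here $L_n$ is the empirical loss, $\lambda$ is the \emph{learning coefficient} and $m$ is its
multiplicity. A distribution has small $\lambda$ when a large volume of parameters
approximates it well. The local version of $\lambda$ is used to measure the complexity of
trained networks \cite{Lau,Urdshals}, and $\lambda$ has been proposed as a refinement of
Kolmogorov complexity \cite{CMW}.

Troiani and Murfet \cite{TroianiMurfet} connected the two measures by proving, for every
computable model,
\begin{equation}
\label{eq:TM}
-\log M(X^n)\ \le\ F_n+O(1).
\end{equation}
This leaves two questions. Does $\lambda$ reflect the Kolmogorov complexity of what is being
learned? And can \eqref{eq:TM} be reversed, so that a highly singular model compresses as
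well as $M$ to order $\log n$? We answer both for deep networks that learn a discrete function
from noisy labels. The first answer is no. The second is yes for recurrent networks, in the
limit of many iterations and for almost all noise rates. The two answers have the same cause.

Let $f$ map the strings $x\in\{0,1\}^b$ onto $k$ classes. A sample consists of a uniformly
random $x$ and a binary label with log-odds $\theta_{f(x)}$, where $\theta\in\bb R^k$. The
model is a fully connected network of width $H$ and depth $T$ with any analytic
non-polynomial activation. All $d$ of its weights are free, and the prior is uniform on a
sufficiently large box. We assume that the network can simulate a circuit for $f$ in its
first $T_0$ steps, using six neurons for each gate.

One might expect $2\lambda$ to count the weights needed to compute $f$, on the grounds that
each must be tuned to precision $n^{-1/2}$. Earlier upper bounds for nonlinear networks grow
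with this number (Remark~\ref{rem:earlier-bounds}). But a network can correct its own errors.
A layer that fixes the values $0$ and $1$ with zero derivative squares any error arriving
from below, so the weights below it need only half as many digits. The obstacle is that the
correcting layers have weights too, and these must also be paid for.

In a recurrent network the same weights serve every layer. We allow all of them to be wrong
by far more than $n^{-1/2}$. This displaces the final states, but inputs of the same class are
still drawn together, and the output layer absorbs the displacement using $k$ degrees of
freedom. For $T\ge T_0+3$ the result is (Theorem~\ref{thm:recurrent})
\[
\frac k2\ \le\ \lambda\ \le\ \frac k2+\frac{d}{T-T_0-2}.
\]
The upper bound holds for all $\theta$. The lower bound holds for almost all $\theta$, and for
all $\theta_0\ne\theta_1$ when $k=2$. Since $d$ does not depend on $T$, in the limit $2\lambda$
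counts the classes and retains nothing else about $f$.

In a feedforward network the precisions needed in successive layers form a geometric series.
For $k=2$ and $T\ge T_0+\log_2d$ we prove (Theorems~\ref{thm:ff-upper} and~\ref{thm:ff-lower})
\[
\frac12\min\Bigl\{b+1,\ \Bigl\lfloor\frac{H+1}{\kappa+2}\Bigr\rfloor\Bigr\}
\ \le\ \lambda\ \le\ 7(H+1).
\]
The lower bound assumes that the zeros of the activation's derivative have order at most
$\kappa$, and it holds for every realisable target at every depth. So when $H=O(b)$ the
learning coefficient has the order of the width, for a constant function and a random function
alike.

Solomonoff induction pays for $f$ once, and then pays $\frac12\log n$ for each unknown real
number. The recurrent network comes to do the same. For uniformly random $\theta$, with
probability at least $1-\delta$, we have the following converse to \eqref{eq:TM} for all $n$
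simultaneously (Theorem~\ref{thm:converse}):
\[
F_n\ \le\ -\log M(X^n)+\frac{2d}{T-T_0-2}\log n+Cd\log d+\log\frac1\delta .
\]
Finally, \eqref{eq:TM} tells us where the complexity of $f$ has gone. It forces the free
energy of a computable network to pay for $\mathcal K(f)$ (Theorem~\ref{thm:remainder}), and
since $\lambda$ is small the cost falls on the $O_{\bb P}(1)$ term of \eqref{eq:watanabe}. In
networks just large enough to express every Boolean function, for most $f$, this term
outweighs $\lambda\log n$ in expectation until $n$ is doubly exponential in $b$
(Corollary~\ref{cor:separation}).

Appendices~\ref{sec:solomonoff} and~\ref{sec:slt} state the background results that we use.
Remarks~\ref{rem:earlier-bounds} and~\ref{rem:related-work} discuss earlier work.

\section{Explicit error correction: depth and the learning coefficient}
\label{sec:depth}

Fix a real-analytic function $\sigma:\bb R\to\bb R$ that is not a polynomial. Fix integers
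$\Lambda\ge1$ and $B\ge B_0\Lambda$, where $B_0$ depends only on $\sigma$ and is large enough
that the weights constructed below lie in $[-B+1,B-1]$. The letter $C$ denotes positive
constants depending only on $\sigma$, $\Lambda$, $B$ and the universal machine. Constants
implied by $O(\cdot)$ in the proofs of this section may also depend on the network and the
target. We write $\|\cdot\|$ for the maximum norm and the operator norms it induces, and
$|\cdot|$ for the Euclidean norm. Put $\bb B=\{0,1\}$ and $[k]=\{0,\dots,k-1\}$. Logarithms are
natural unless marked.

\subsection{Networks and circuits}

\begin{definition}
\label{def:network}
A \emph{network} of width $H$ and depth $T\ge1$ maps $x\in\bb B^b$ to $N_w(x)\in\bb R$ by
\[
h_0=\sigma(A_0x+\beta_0),\qquad
h_t=\sigma(A_th_{t-1}+\beta_t)\quad(1\le t\le T),\qquad
N_w(x)=v\cdot h_T+v_0,
\]
where $h_t\in\bb R^H$ and $\sigma$ acts on each coordinate. In the \emph{feedforward} network
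all the $(A_t,\beta_t)$ are separate parameters. In the \emph{recurrent} network they coincide
for $t\ge1$. The parameter is $w=(u,v,v_0)\in W=[-B,B]^d$, where $u$ collects the hidden
weights and biases. The prior $\phi$ is uniform, and the model on $\bb B^{b+1}$ is
\[
p(x,y\mid w)=2^{-b}\,\frac{e^{yN_w(x)}}{1+e^{N_w(x)}}.
\]
\end{definition}

\begin{definition}
\label{def:target}
For $f:\bb B^b\to[k]$ and $\theta\in[-\Lambda,\Lambda]^k$, let $q_{f,\theta}$ be given by the
same formula with $\theta_{f(x)}$ in place of $N_w(x)$. Put
\[
V_\eps=V_\eps(\theta):=\{w\in W\mid |N_w(x)-\theta_{f(x)}|\le\eps\text{ for all }x\}.
\]
The target $q_{f,\theta}$ is \emph{realisable} if $V_0\ne\varnothing$.
\end{definition}

By Appendix~\ref{sec:slt}, the learning coefficient of a realisable target satisfies
\begin{equation}
\label{eq:volume}
2\lambda=\lim_{\eps\to0}\frac{\log\phi(V_\eps)}{\log\eps}.
\end{equation}
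In particular it is the same for every prior with a continuous positive density on $W$.

\begin{example}
\label{ex:toy}
Take one parameter $w_x\in[0,1]$ for each input, so that $d=2^b$, and let the log-odds at $x$
be the $T$-th iterate of $\xi\mapsto3\xi^2-2\xi^3$ applied to $w_x$. Suppose that the true
log-odds are $f(x)\in\bb B$. The error at $x$ is comparable to $|w_x-f(x)|^{2^T}$, so
$\lambda=d/2^{T+1}$ for every $f$. Here the correcting map is exact and has no parameters. A
network has to build it out of imprecise weights.
\end{example}

\begin{definition}
\label{def:circuit}
A \emph{gate} is an affine form $a$ whose coefficients and constant term lie in
$\{-1,0,1,2\}$. Its output on a bit vector $s$ is $1$ if $a(s)=2$, is $0$ if $a(s)\in\{0,1\}$,
and is otherwise undefined. A \emph{circuit} of width $R$ is a sequence of layers of gates
$(a_{t,i})_{i\in[R]}$. Layer $0$ reads $x$, and layer $t\ge1$ reads the output
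$s_{t-1}(x)\in\bb B^R$ of the previous layer. All outputs must be defined for every $x$.
\begin{itemize}
\item A circuit \emph{computes} $f:\bb B^b\to\bb B$ in depth $T_0$ if bit $0$ of $s_{T_0}(x)$
is $f(x)$.
\item A \emph{recurrent circuit} has identical layers $1,2,\dots$. It \emph{computes}
$f:\bb B^b\to[k]$ in time $T_0$ if, for every $t\ge T_0$, the vector $s_t(x)$ depends on $x$
only through $f(x)$, and its bit $i$ indicates whether $f(x)=i$ for each $i\in[k]$.
\end{itemize}
\end{definition}

The forms $s_1+s_2$, $2-s_1$ and $1+s_1$ are AND, NOT and COPY, and $s_1+1-s_2$ is AND with a
negated input. The form $1+s_1+\dots+s_j$ is the OR of bits of which at most one is set. We
call it a \emph{disjoint OR}.

\begin{lemma}
\label{lem:circuits}
\begin{enumerate}
\item Every $f:\bb B^b\to\bb B$ is computed by a circuit of width $b+2$ and depth at most
$(b+1)2^b$.
\item Every $f:\bb B^b\to[k]$ is computed in time $b+2$ by a recurrent circuit of width at most
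$Ck2^{b/2}$.
\item If a layered circuit with $S$ gates of type AND, NOT and COPY outputs the $k$ class
indicators of $f$, then $f$ is computed in time $S+1$ by a recurrent circuit of width at most
$4S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Keep a copy of $x$, an accumulator starting at $0$ and a work bit starting at $1$. For each
$\pi\in f^{-1}(1)$, spend $b$ layers turning the work bit into the indicator of $x=\pi$. In one
more layer add it to the accumulator by a disjoint OR and reset it.

(2) Append a dummy bit if necessary, and split $x=(x',x'')$ into halves of length
$l=\lceil b/2\rceil$. We use groups of gates $G_0,\dots,G_{l+1}$, each reading the previous
group. For $j<l$, the group $G_j$ holds the bits of $x$, their negations, and the indicators of
all possible prefixes of length $j+1$ of $x'$ and of $x''$. Layer $0$ loads $G_0$ and clears
everything else, and later layers clear $G_0$. For each $\pi\in\bb B^l$ and $i\in[k]$, the group
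$G_l$ holds a copy of the indicator of $x''=\pi$, and also the indicator of $f(x',\pi)=i$, which
is a disjoint OR over values of $x'$. The group $G_{l+1}$ holds the AND of these two. Output bit
$i$ is the disjoint OR of itself and the ANDs with index $i$. Every gate of the repeated layer
sends zero inputs to zero, so $G_j$ is nonzero only at time $j$. From time $l+2$ onwards only
output bit $f(x)$ is set. There are at most $Ck2^l$ gates.

(3) Give each of the $S$ gates its own bit. Load the first layer at time $0$ and clear it
afterwards. At time $t$ only layer $t$ of the given circuit depends on $x$, and it is correct.
A chain of COPY gates carries a single pulse alongside. Take the AND of each indicator with the
end of this chain, and store it by a disjoint OR as in (2).
\end{proof}

\begin{lemma}
\label{lem:gadget}
Any values and first derivatives at $0,1,2$ are attained by a function of the form
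\[
g(\xi)=\sum_{j=1}^6c_j\,\sigma(\mu_j\xi+\nu_j).
\]
\end{lemma}

\begin{proof}
We follow the argument of \cite{Leshno}. It suffices to show that the values and derivatives of
the functions $\sigma(\mu\xi+\nu)$ span $\bb R^6$. Suppose that a linear combination $\ell$ of
the six evaluations annihilates all these functions. Differentiating $j$ times in $\mu$ at
$\mu=0$ gives $\sigma^{(j)}(\nu)\,\ell(\xi^j)=0$ for all $\nu$. As $\sigma$ is not a polynomial,
$\ell$ annihilates every polynomial. Hermite interpolation gives $\ell=0$.
\end{proof}

Fix such a $g$, with $c_1\ne0$ and
\begin{equation}
\label{eq:g}
g(0)=g(1)=0,\qquad g(2)=1,\qquad g'(0)=g'(1)=g'(2)=0.
\end{equation}

\begin{definition}
\label{def:weights}
Given a circuit of width $R$ and a network of width $H\ge6R$, label $6R$ of the neurons by pairs
$(i,j)$ with $i\in[R]$ and $1\le j\le6$. Define the linear map $D:\bb R^H\to\bb R^R$ by
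\[
(Dh)_i=\sum_{j=1}^6c_jh_{(i,j)}.
\]
The \emph{circuit weights} $u^*$ give neuron $(i,j)$ the pre-activation
$\mu_ja_{0,i}(x)+\nu_j$ in layer $0$, and $\mu_ja_{t,i}(Dh_{t-1})+\nu_j$ in layer $t\ge1$. The
other neurons have pre-activation $0$. Write $h_t^*(x)$ for the hidden states at $u^*$.
\end{definition}

The entries of $u^*$ are bounded in terms of $\sigma$ alone, and a recurrent circuit gives
weights for the recurrent network. By \eqref{eq:g} and induction on $t$,
\begin{equation}
\label{eq:simulation}
Dh^*_t(x)=s_t(x).
\end{equation}

\subsection{Recurrent networks}
\label{sec:recurrent}

Throughout this subsection $f:\bb B^b\to[k]$ is onto and is computed in time $T_0$ by a
recurrent circuit of width $R$. The network is recurrent, with $H\ge6R$ and $T\ge T_0+3$. It has
$d=H(b+1)+(H+1)^2$ weights. Put
\[
r:=\Bigl\lfloor\frac{T-T_0-1}{2}\Bigr\rfloor\ge1,
\]
and choose an input $x^i$ in each class $i\in[k]$.

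\begin{lemma}
\label{lem:contraction}
Let $P\ge Cd^2$, with $C$ sufficiently large, and let $0<\gamma\le\frac12$. If
$\|u-u^*\|\le\gamma/(2P^2)$, then the hidden states at $u$ satisfy
\begin{alignat}{2}
\|h_t(x)-h_t^*(x)\|&\le\gamma/P&\qquad&\text{for all $t$ and $x$},\label{eq:track}\\
\|h_T(x)-h_T(x')\|&\le\gamma^r/P&&\text{whenever }f(x)=f(x').\label{eq:merge}
\end{alignat}
\end{lemma}

\begin{proof}
Let $\Phi_u(h)=\sigma(A_1h+\beta_1)$ and $\Psi_u=\Phi_u\circ\Phi_u$. By construction
$\Phi_{u^*}=E\circ D$ for an analytic map $E:\bb R^R\to\bb R^H$, and
$(D\circ E)(s)_i=g(a_{1,i}(s))$. At $s=s_t(x)$ every $a_{1,i}(s)$ lies in $\{0,1,2\}$, so the
derivative of $D\circ E$ vanishes there. By \eqref{eq:simulation}, the derivative of
\[
\Psi_{u^*}=E\circ(D\circ E)\circ D
\]
therefore vanishes at every $h_t^*(x)$.

Next we bound derivatives uniformly in $t$ and $x$. The pre-activations at $u^*$ lie in a finite
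set depending only on $\sigma$, and the entries of $u^*$ and $h^*_t(x)$ are bounded by $C$. If
$(h,u)$ is within $1/P$ of $(h_t^*(x),u^*)$, the pre-activations in both layers of $\Psi$ move by
at most $CH^2/P\le1$. So $\sigma$, $\sigma'$ and $\sigma''$ are evaluated on a fixed interval.
The chain rule then bounds the first and second derivatives of $(h,u)\mapsto\Psi_u(h)$ on this
neighbourhood by $CH^4\le P$. In the same way $h_0(x)$ and $h_1(x)$ are $P$-Lipschitz in $u$ for
$\|u-u^*\|\le1/P$.

The bound on second derivatives shows that, for the given $u$, the map $\Psi_u$ is
$\gamma$-Lipschitz on the ball of radius $\gamma/P$ about $h^*_t(x)$. Now \eqref{eq:track} holds
for $t=0,1$, and if it holds for $t$ then
\[
\|h_{t+2}-h^*_{t+2}\|
\le\|\Psi_u(h_t)-\Psi_u(h_t^*)\|+\|\Psi_u(h_t^*)-\Psi_{u^*}(h_t^*)\|
\le\frac{\gamma^2}{P}+\frac{\gamma}{2P}\le\frac\gamma P.
\]

If $f(x)=f(x')$ and $t\ge T_0+1$, then $h_t^*(x)=E(s_{t-1}(x))=h_t^*(x')$. Hence $h_t(x)$ and
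$h_t(x')$ lie in the same ball. At time $T-2r\ge T_0+1$ their distance is at most
$2\gamma/P\le1/P$. Each of the remaining $r$ applications of $\Psi_u$ multiplies it by at most
$\gamma$, which proves \eqref{eq:merge}.
\end{proof}

The error in \eqref{eq:track} is much larger than that in \eqref{eq:merge}. The next lemma
removes it with the output weights.

\begin{lemma}
\label{lem:volume}
For $0<\gamma\le\frac12$ there is a set $U_\gamma\subseteq W$, independent of $T$ and $\theta$,
with $\phi(U_\gamma)\ge\gamma^de^{-Cd\log d}$ and the following property. For every
$\theta\in[-\Lambda,\Lambda]^k$ it is a neighbourhood of a point of $V_0(\theta)$, and
\begin{equation}
\label{eq:fraction}
\phi(V_\eps(\theta)\cap U_\gamma)\ \ge\ \Bigl(\frac{\eps}{18\Lambda}\Bigr)^k\phi(U_\gamma)
\qquad\text{for }2\gamma^r\le\eps\le1.
\end{equation}
Consequently
\begin{equation}
\label{eq:main-volume}
\phi(V_\eps(\theta))\ \ge\ e^{-Cd\log d}\,\eps^{\,k+d/r}\qquad\text{for }0<\eps\le1.
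\end{equation}
\end{lemma}

\begin{proof}
Take $P=Cd^2$ with $C$ large. We may assume that $P\ge HB$, that $P\ge k\sum_j|c_j|$, and that
$P-1$ bounds the $\ell^1$ norm of every vector within $1/P$ of some $h^*_t(x)$.

Every $v\in\bb R^H$ has a unique expression
\[
v\cdot h=\sum_{i\in[k]}\tau_i\,(Dh)_i+v'\cdot h
\]
in which $v'$ vanishes at the neurons $(i,1)$, $i\in[k]$. The linear map $(\tau,v')\mapsto v$ has
determinant $\pm c_1^k$. Define $U_\gamma$ by
\[
\|u-u^*\|\le\frac{\gamma}{2P^2},\qquad\|\tau\|\le6\Lambda,\qquad\|v'\|\le\frac1P,\qquad
|v_0|\le\frac1P.
\]
It lies in $W$ by the choice of $B_0$, and
\[
\phi(U_\gamma)=(2B)^{-d}\,(\gamma/P^2)^{d-H-1}\,(12\Lambda|c_1|)^k\,(2/P)^{H+1-k}
\ \ge\ \gamma^de^{-Cd\log d}.
\]
By \eqref{eq:simulation}, its interior point $u=u^*$, $\tau=\theta$, $v'=0$, $v_0=0$ belongs to
$V_0(\theta)$.

Fix $u$, $v'$ and $v_0$ in their ranges. Then
\[
\bigl(N_w(x^i)\bigr)_{i\in[k]}=G\tau+\zeta,
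\qquad G_{ii'}=(Dh_T(x^i))_{i'},\qquad\zeta_i=v'\cdot h_T(x^i)+v_0.
\]
By \eqref{eq:simulation} and \eqref{eq:track} we have $\|G-I\|\le\frac12$ and $\|\zeta\|\le1$.
Thus $\|G^{-1}\|\le2$ and $|\det G|\le(3/2)^k$. The set of $\tau$ with
$\|G\tau+\zeta-\theta\|\le\eps/2$ therefore has volume at least $(2\eps/3)^k$, and on it
$\|\tau\|\le2(\Lambda+\frac32)\le6\Lambda$. For such $\tau$ and any $x$ in class $i$,
\eqref{eq:merge} gives
\[
|N_w(x)-\theta_i|\le|N_w(x)-N_w(x^i)|+\frac\eps2\le\frac{HB\gamma^r}{P}+\frac\eps2\le\eps.
\]
Dividing by the volume $(12\Lambda)^k$ of the range of $\tau$ proves \eqref{eq:fraction}. For
\eqref{eq:main-volume}, take $\gamma=\frac12\eps^{1/r}$.
\end{proof}

\begin{theorem}
\label{thm:recurrent}
Let $f:\bb B^b\to[k]$ be onto and be computed in time $T_0$ by a recurrent circuit of width $R$.
In the recurrent network with $H\ge6R$ and $T\ge T_0+3$, every $q_{f,\theta}$ with
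$\theta\in[-\Lambda,\Lambda]^k$ is realisable, and
\[
\lambda\ \le\ \frac k2+\frac d{2r}\ \le\ \frac k2+\frac{d}{T-T_0-2}.
\]
Moreover $\lambda\ge k/2$ for all $\theta$ outside a Lebesgue-null set independent of $H$ and $T$.
When $k=2$ this holds whenever $\theta_0\ne\theta_1$. For these $\theta$ we have $\lambda\to k/2$
as $T\to\infty$.
\end{theorem}

\begin{proof}
Realisability and the upper bound follow from Lemma~\ref{lem:volume} and \eqref{eq:volume}.

Let $\psi$ be the law of $(N_w(x^i))_{i\in[k]}$ under $\phi$. Then $\phi(V_\eps(\theta))$ is at
most the $\psi$-measure of the cube of radius $\eps$ about $\theta$. By the Lebesgue
differentiation theorem for measures, this is $O(\eps^k)$ for almost every $\theta$. Take the
union of the exceptional sets over the countably many pairs $(H,T)$.

Now let $k=2$ and $0<\eps\le|\theta_1-\theta_0|/4$. On $V_\eps$ we have
$|v\cdot(h_T(x^1)-h_T(x^0))|\ge|\theta_1-\theta_0|/2$, so $\|h_T(x^1)-h_T(x^0)\|$ is at least
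$|\theta_1-\theta_0|/(2HB)$. Fix any $u$ with this last property. Membership of $V_\eps$ confines
$v$ to a slab of width $O(\eps)$, and then $v_0$ to an interval of length $2\eps$. Hence
$\phi(V_\eps)=O(\eps^2)$.
\end{proof}

\begin{remark}
\label{rem:finite-n}
The effect is visible at ordinary sample sizes. Put $U=U_{1/2}$, let $K(w)$ be the
Kullback--Leibler divergence from the target to $p(\cdot\mid w)$, and set
\[
F^U(n)=-\log\frac1{\phi(U)}\int_Ue^{-nK}\,d\phi .
\]
The derivative of $F^U$ in $\log n$ is the mean of $nK$ under the density proportional to
$e^{-nK}$ on $U$. This is the population form of the estimator of \cite{Lau}, with restriction to
$U$ in place of Gaussian localisation. Since $K\le\eps^2/8$ on $V_\eps$, \eqref{eq:fraction}
gives
\[
0\le F^U(n)\le\frac k2\log n+k\log(18\Lambda)+\frac18\qquad\text{for }1\le n\le4^{r-1}.
\]
So $O(\log n)$ spare iterations already bring this estimator, averaged on a logarithmic scale
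over sample sizes up to $n$, down to at most $k/2+Ck/\log n$.
\end{remark}

\subsection{Feedforward networks}
\label{sec:feedforward}

\begin{theorem}
\label{thm:ff-upper}
Let $f:\bb B^b\to\bb B$ be computed in depth $T_0$ by a circuit of width $R$. In the feedforward
network with $H\ge6R$ and $T\ge T_0$, every $q_{f,\theta}$ with
$\theta\in[-\Lambda,\Lambda]^2$ is realisable, and
\[
2\lambda\ \le\ 13(H+1)+d\,2^{T_0-T}.
\]
In particular $\lambda\le7(H+1)$ if $T\ge T_0+\log_2d$.
\end{theorem}

\begin{proof}
Extend the circuit to depth $T$ by copying bit $0$. Let $w^*$ consist of the circuit weights and
the output map $h\mapsto\theta_0+(\theta_1-\theta_0)(Dh)_0$. By \eqref{eq:simulation},
$w^*\in V_0$.

For $0<\eps<1$ put $\delta_t=\eps^{2^{t-T}}$, so that $\delta_T=\eps$ and
$\delta_{t-1}^2=\delta_t$. Consider the box about $w^*$ with the following radii:
\begin{itemize}
\item $\eps$ for the $H+1$ output weights;
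\item $\delta_t$ for the $6(H+1)$ incoming weights and biases of the neurons $(0,j)$ in layer
$t$, for $T_0<t\le T$;
\item $\delta_{T_0}$ for every other weight.
\end{itemize}
Since $\sum_{t\le T}2^{t-T}\le2$, its prior measure is a constant times $\eps^{\omega}$ with
$\omega\le13(H+1)+d\,2^{T_0-T}$.

For $w$ in the box put $e_t=\max_x|(Dh_t(x))_0-f(x)|$. The hidden states are Lipschitz in $w$, so
$e_{T_0}=O(\delta_{T_0})$. They are also bounded, so for $t>T_0$ the pre-activation of neuron
$(0,j)$ is $\mu_j(1+(Dh_{t-1})_0)+\nu_j+O(\delta_t)$. Therefore
\[
(Dh_t)_0=g\bigl(1+(Dh_{t-1})_0\bigr)+O(\delta_t).
\]
By \eqref{eq:g} we have $g(1+f(x))=f(x)$ and $g'(1+f(x))=0$, and hence
$e_t=O(e_{t-1}^2+\delta_t)$. By induction $e_t=O(\delta_t)$. So the box lies in $V_{O(\eps)}$, and
\eqref{eq:volume} gives $2\lambda\le\omega$.
\end{proof}

\begin{remark}
\label{rem:head}
The layers up to $T_0$ entered only through their Lipschitz dependence on the weights. They may
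be replaced by any analytic model, of any architecture, that outputs $f(x)$ exactly at some
interior parameter. Following such a model with $\lceil\log_2d\rceil$ layers of six neurons, where
$d$ counts all the parameters, gives $\lambda\le49$.
\end{remark}

We now show that no depth and no choice of weights can avoid a cost proportional to the width,
as long as $H=O(b)$. Assume that every zero of $\sigma'$ has order at most $\kappa$. One can take
$\kappa=0$ for $\tanh$, the logistic function and softplus, and $\kappa=1$ for GELU, SiLU and
$\sin$. For a matrix $Y$ with $\rho$ rows put
\[
\varsigma(Y)=\min\{|\alpha^{\mathsf T}Y|\mid\alpha\in\bb R^\rho,\ |\alpha|=1\}.
\]

\begin{lemma}
\label{lem:neuron}
Let $Y$ range over a bounded set of matrices of a fixed size, with $\rho$ rows, last column all
ones and $\varsigma(Y)>0$. Let $\eta$ have independent entries uniform on $[-B,B]$. Then,
uniformly in $Y$, in unit vectors $\alpha\in\bb R^\rho$ and in $\eps>0$,
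\[
\bb P\bigl(|\alpha\cdot\sigma(Y\eta)|\le\eps\,\varsigma(Y)\bigr)=O\bigl(\eps^{1/(\kappa+1)}\bigr).
\]
\end{lemma}

\begin{proof}
The entries of $Y\eta$ lie in a fixed compact interval $J$. Choose $i$ with
$|\alpha_i|\ge\rho^{-1/2}$. The $i$-th basis vector has a preimage under $Y$ of length at most
$1/\varsigma(Y)$. So there is a unit vector along which a motion of $\eta$ changes only the entry
$(Y\eta)_i$, and changes it with speed at least $\varsigma(Y)$.

Fix $\delta>0$. Each line in this direction meets the cube in a bounded number of intervals on
which $\alpha\cdot\sigma(Y\eta)$ is monotone, because $\sigma'$ has finitely many zeros in $J$.
Where $|\sigma'((Y\eta)_i)|\ge\delta$, its derivative along the line has absolute value at least
$\rho^{-1/2}\varsigma(Y)\delta$. By Fubini's theorem, the part of the event on which
$|\sigma'((Y\eta)_i)|\ge\delta$ has probability $O(\eps/\delta)$.

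If $\kappa=0$, take $\delta=\min_J|\sigma'|$. Otherwise note that $(Y\eta)_i$ has density at most
$1/(2B)$, since the last column of $Y$ is all ones. Hence $|\sigma'((Y\eta)_i)|<\delta$ has
probability $O(\delta^{1/\kappa})$, and we take $\delta=\eps^{\kappa/(\kappa+1)}$.
\end{proof}

\begin{theorem}
\label{thm:ff-lower}
Suppose that every zero of $\sigma'$ has order at most $\kappa$. In a feedforward network of
width $H$ and any depth, every realisable target has
\[
2\lambda\ \ge\ \rho:=\min\Bigl\{b+1,\ \Bigl\lfloor\frac{H+1}{\kappa+2}\Bigr\rfloor\Bigr\}.
\]
\end{theorem}

\begin{proof}
Assume $\rho\ge1$, and choose $\rho$ affinely independent inputs in $\bb B^b$. Draw $w$ from the
prior. Let $Y_t$ have the rows $(h_t(x),1)$ for these inputs, and let $Y_{-1}$ have the rows
$(x,1)$. Put $\varsigma_t=\varsigma(Y_t)$, so that $\varsigma_{-1}>0$. We claim that, conditionally
on the weights of the layers before $t$ and uniformly in those with $\varsigma_{t-1}>0$,
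\begin{equation}
\label{eq:layer}
\bb P(\varsigma_t\le\eps\,\varsigma_{t-1})=O(\eps^\rho).
\end{equation}

The first $H$ columns $y_1,\dots,y_H$ of $Y_t$ are conditionally independent, each distributed as
$\sigma(Y_{t-1}\eta)$. Select $\rho$ of them in turn, each as far as possible from the span of
those already selected, and call the distances $\delta_1\ge\dots\ge\delta_\rho$. If
$\delta_\rho>0$, Gram--Schmidt orthogonalisation writes the selected columns as
$Q\operatorname{diag}(\delta_1,\dots,\delta_\rho)S$. Here $Q$ is orthogonal, and $S$ is triangular
with unit diagonal and entries in $[-1,1]$. The inverse of such an $S$ is bounded in terms of
$\rho$, so in all cases $\delta_\rho=O(\varsigma_t)$. Thus all the $y_j$ lie within
$O(\varsigma_t)$ of the span of some $\rho-1$ of them.

Fix a set of $\rho-1$ indices, condition also on those columns, and choose a unit vector $\alpha$
orthogonal to them. By Lemma~\ref{lem:neuron}, the probability that all the other columns satisfy
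$|\alpha\cdot y_j|=O(\eps\,\varsigma_{t-1})$ is
\[
O\bigl(\eps^{(H+1-\rho)/(\kappa+1)}\bigr).
\]
The exponent is at least $\rho$. Summing over the sets of indices proves \eqref{eq:layer} for
$\eps\le1$, and it is trivial for $\eps>1$.

By \eqref{eq:layer}, every $\varsigma_t$ is almost surely positive. For $0<\omega<\rho$ it also
shows that the conditional expectation of $\varsigma_t^{-\omega}$ is
$O(\varsigma_{t-1}^{-\omega})$. Hence $\bb E\,\varsigma_T^{-\omega}<\infty$.

The outputs at the chosen inputs are $Y_T$ applied to $(v,v_0)$. Given $Y_T$, they lie within
$\eps$ of prescribed values with probability $O((\eps/\varsigma_T)^\rho)$, by the singular value
decomposition. Therefore
\[
\phi(V_\eps)=O\bigl(\bb E\min\{1,(\eps/\varsigma_T)^\rho\}\bigr)
=O\bigl(\eps^\omega\,\bb E\,\varsigma_T^{-\omega}\bigr)=O(\eps^\omega).
\]
Let $\omega\to\rho$ and apply \eqref{eq:volume}.
\end{proof}

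\section{The free energy: description length and the remainder}
\label{sec:free-energy}

For a string $z$ of $n$ samples, write $p(z\mid w)$ and $q_{f,\theta}(z)$ for its i.i.d.\
probabilities and $Z_n(z)$ for the evidence of the network. Put
\[
\bar q_f(z)=(2\Lambda)^{-k}\int_{[-\Lambda,\Lambda]^k}q_{f,\theta}(z)\,d\theta .
\]
This is the evidence of a learner who is told $f$ and has to learn only the noise rates.

\begin{theorem}
\label{thm:converse}
Assume the hypotheses of Theorem~\ref{thm:recurrent}, and let
$r=\lfloor(T-T_0-1)/2\rfloor$.
\begin{enumerate}
\item For every $n\ge1$ and every string $z$ of $n$ samples,
\[
Z_n(z)\ \ge\ e^{-Cd\log d}\,n^{-d/r}\,\bar q_f(z).
\]
\item Draw $\theta$ uniformly from $[-\Lambda,\Lambda]^k$, and then draw the samples i.i.d.\ from
$q_{f,\theta}$. With probability at least $1-\delta$, for all $n\ge1$,
\[
F_n\ \le\ -\log M(X^n)+\frac dr\log n+Cd\log d+\log\frac1\delta .
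\]
\item For almost every $\theta$, samples drawn i.i.d.\ from $q_{f,\theta}$ satisfy
\[
-\log M(X^n)=nL_n(w_0)+\frac k2\log n+O_{\bb P}(1).
\]
Thus $\lim_{T\to\infty}\lambda$ is the coefficient of $\log n$ in the Solomonoff code length.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Put $\eps=1/n$. The log-probability of a label is $1$-Lipschitz in the log-odds, so
$q_{f,\theta}(z)\le e\,p(z\mid w)$ for $w\in V_\eps(\theta)$. Since $f$ is onto, a given $w$ lies in
$V_\eps(\theta)$ for a set of $\theta$ of volume at most $(2\eps)^k$. Fubini's theorem gives
\[
\int q_{f,\theta}(z)\,\phi(V_\eps(\theta))\,d\theta\ \le\ e\,(2\eps)^kZ_n(z).
\]
By \eqref{eq:main-volume} the left side is at least
$e^{-Cd\log d}\eps^{k+d/r}(2\Lambda)^k\bar q_f(z)$. Cancel $(2\eps)^k$.

(2) The data have law $\bar q_f$. Since $M$ is a semimeasure, $M(X^n)/\bar q_f(X^n)$ is a
nonnegative supermartingale with initial value at most $1$. By Ville's inequality it stays at
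most $1/\delta$ for all $n$ with probability at least $1-\delta$. Now apply (1).

(3) By the same inequality and Fubini's theorem, for almost every $\theta$ the ratio
$M(X^n)/\bar q_f(X^n)$ is bounded above $q_{f,\theta}$-almost surely. It is bounded below by a
positive constant, by Theorem~\ref{thm:TM} for the computable model
$\theta\mapsto q_{f,\theta}$. This model is regular of dimension $k$, so \eqref{eq:watanabe} holds
for it with learning coefficient $k/2$ and multiplicity $1$. The last assertion follows from
Theorem~\ref{thm:recurrent}.
\end{proof}

Sharing the weights matters here. By Theorem~\ref{thm:ff-lower}, a feedforward network with
$\rho>k$ exceeds the Solomonoff coefficient by at least $(\rho-k)/2$ at every depth.

It remains to locate $\mathcal K(f)$, the prefix complexity of the truth table of $f$. From now
on $f$ is Boolean and $\theta=(-1,1)$, so that the label is $f(x)$ flipped with probability
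$1/(1+e)$. Write $q=q_{f,\theta}$ and
\[
\Delta_n:=\bb E\bigl[F_n-nL_n(w_0)\bigr]=\bb E\log\frac{q(X^n)}{Z_n}.
\]

\begin{theorem}
\label{thm:remainder}
Suppose that $\sigma$ and $\sigma'$ are computable. In a network of either kind that realises $q$,
\[
\Delta_n\ \ge\ \mathcal K(f)\log2-C\log(dT)\qquad\text{for all }n\ge14b\,2^b.
\]
Under the hypotheses of Theorem~\ref{thm:recurrent} we also have, for all $n\ge1$,
\[
\Delta_n\ \le\ \Bigl(1+\frac d{2r}\Bigr)\log n+Cd\log d .
\]
\end{theorem}

\begin{proof}
Put $n_0=14b\,2^b$. From the first $n_0$ samples form a function $\hat f$ by taking the majority
label at each input, with ties resolved to $0$. Fix $x$. Give a sample the score $\chi=1$ if it is
$(x,f(x))$, the score $-1$ if it is $(x,1-f(x))$, and $0$ otherwise. Then
\[
\bb E\,e^{-\chi/2}=1-2^{-b}\Bigl(1-\frac1{\cosh(1/2)}\Bigr)\le1-\frac{2^{-b}}{10}.
\]
By Markov's inequality the total score is non-positive with probability at most
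$e^{-1.4b}\le4^{-b}$. Summing over $x$ gives $\bb P(\hat f=f)\ge1-2^{-b}$.

Let $\psi(f)$ be the sum of $M(z)$ over the strings $z$ of $n_0$ samples with $\hat f=f$. The
function $\psi(f)/(b(b+1))$ is lower semicomputable, and its sum over all $b$ and $f$ is at most
$1$. The coding theorem gives
\[
-\log\psi(f)\ \ge\ \mathcal K(f)\log2-C\log(b+1).
\]
Let $n\ge n_0$. The strings of $n$ samples with $\hat f=f$ have total $M$-mass at most $\psi(f)$,
and the others have total mass at most $1$. Apply the log-sum inequality to these two sets, and
use $\mathcal K(f)\le C2^b$, to get
\[
\bb E\log\frac{q(X^n)}{M(X^n)}\ \ge\ (1-2^{-b})\log\frac1{\psi(f)}-\log2
\ \ge\ \mathcal K(f)\log2-C\log(b+1).
\]
The network is a computable Bayesian model, with a description computable from its kind and
$(b,H,T)$. So Theorem~\ref{thm:TM} gives $\log(M(X^n)/Z_n)\ge-C\log(dT)$. Adding the two
inequalities proves the lower bound.

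For the upper bound, restrict the evidence integral to $V_\eps$ and apply Jensen's inequality:
\[
\Delta_n\le-\log\phi(V_\eps)+n\sup_{V_\eps}K\le-\log\phi(V_\eps)+n\eps^2/8.
\]
Take $\eps=n^{-1/2}$ and use \eqref{eq:main-volume}.
\end{proof}

Write $\mathcal R_n=F_n-nL_n(w_0)-\lambda\log n+(m-1)\log\log n$ for the remainder in
\eqref{eq:watanabe}.

\begin{corollary}
\label{cor:separation}
Let $\sigma$ be $\tanh$, GELU or SiLU, and let $\theta=(-1,1)$. For every sufficiently large $b$
the following networks exist and realise $q_{f,\theta}$ for all $f:\bb B^b\to\bb B$:
\begin{enumerate}
\item a recurrent network with $d$ and $T$ of order $2^b$, in which $1\le\lambda\le\frac32$ for
every non-constant $f$;
\item a feedforward network with $d$ of order $b^32^b$, in which $b/2\le\lambda\le50b$ for every
$f$.
\end{enumerate}
In both, for all but a fraction $2^{-2^{b-1}}$ of the functions $f$,
\[
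\bb E\,\mathcal R_n\ \ge\ 2^{b-3}\ \ge\ \lambda\log n
\qquad\text{whenever}\qquad 14b\,2^b\le n\le\exp\bigl(2^{b-3}/\lambda\bigr).
\]
\end{corollary}

\begin{proof}
For (1), use Lemma~\ref{lem:circuits}(2) and Theorem~\ref{thm:recurrent} with $H$ of order
$2^{b/2}$, $T_0=b+2$ and $T=T_0+2d+1$, so that $r=d$. Constant targets are realised by the output
bias. For (2), use Lemma~\ref{lem:circuits}(1) with $H=6(b+2)$ and $T=(b+2)2^b$. Then
$T-T_0\ge2^b\ge\log_2d$ for large $b$, and Theorems~\ref{thm:ff-upper} and~\ref{thm:ff-lower} give
$(b+1)/2\le\lambda\le42b+91$.

Fewer than $2^{2^{b-1}}$ functions have $\mathcal K(f)<2^{b-1}$. For the others, and large $b$,
Theorem~\ref{thm:remainder} gives $\Delta_n\ge2^{b-1}\log2-Cb\ge2^{b-2}$. Finally
$\bb E\,\mathcal R_n\ge\Delta_n-\lambda\log n$.
\end{proof}

In the recurrent network of the corollary, $\mathcal K(f)$ has order $d$ for most $f$. For these
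$f$ and this range of $n$, Theorem~\ref{thm:remainder} places $\Delta_n$ within a factor $C\log d$
of $\mathcal K(f)$. The free energy therefore does measure their description length, although
its asymptotic slope in $\log n$ does not.

\begin{remark}
\label{rem:earlier-bounds}
For deep linear networks Aoyagi \cite{Aoyagi} computed $\lambda$ exactly. It stays bounded as the
depth grows, but there depth adds no new functions. For three-layer nonlinear networks, the upper
bounds of Watanabe \cite{Watanabe2001} and Kurumadani \cite{Kurumadani} grow with the size of the
network generating the data. For deep ReLU networks on bounded inputs, Nagayasu and Watanabe
\cite{NagayasuWatanabe} bound the coefficient of $\log n$ by half the number of weights of the
generating network. These results concern real inputs and show that \emph{redundant} weights are
cheap. Theorems~\ref{thm:recurrent} and~\ref{thm:ff-upper} show that, for the discrete targets
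considered here, the weights that carry out the computation are cheap as well.
\end{remark}

\begin{remark}
\label{rem:related-work}
Clift, Murfet and Wallbridge \cite[Sec.~4]{CMW} bound the learning coefficient of a noisy
universal Turing machine above by a multiple of the Kolmogorov complexity of the target. Murfet
and Troiani \cite[Sec.~7.1]{MurfetTroiani} observe in that setting that run-time error correction
removes low-order terms of the loss and so gives upper bounds on the learning coefficient. The
link between error correction and degeneracy is theirs. Restoring a signal to its nominal levels
goes back to von Neumann \cite{vonNeumann}, and Omlin and Giles \cite{OmlinGiles} used it to
simulate automata stably in sigmoidal recurrent networks. The lookup by rows and columns in
Lemma~\ref{lem:circuits}(2) is a standard device. A version appears in \cite{Musat}, which relates
Kolmogorov complexity to the minimal weight norm of looped networks with constant-precision
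weights. Controlling a least singular value by distances to spans of columns, as in
Theorem~\ref{thm:ff-lower}, is familiar from random matrix theory \cite{RudelsonVershynin}. What
is new here is the accounting of precision when every weight of the correcting mechanism is
itself a parameter, the resulting upper and lower bounds on $\lambda$, and the comparison with $M$.
\end{remark}

\begin{remark}
\label{rem:scope}
The upper bounds use a finite input set and a target with few distinct conditional
probabilities. They concern the learning coefficient of the whole model, which is the least of
its local learning coefficients. They do not say which parameter gradient descent finds, and so
they are compatible with the correlation between local estimates and compressibility observed in
\cite{Urdshals}. They do show that a small local learning coefficient at an exact solution cannot
certify that a deep network computes a simple function.
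\end{remark}

\appendix

\section{The Solomonoff distribution}
\label{sec:solomonoff}

We use the conventions of \cite{HutterQuarelCatt,LiVitanyi}. A string of samples is identified
with the concatenation of its blocks of $b+1$ bits. The function $M$ is lower semicomputable and is
a \emph{semimeasure}: it is at most $1$, and $\sum_{s\in\bb B^{b+1}}M(zs)\le M(z)$. The \emph{coding
theorem} states that a lower semicomputable $\psi\ge0$ on finite objects with $\sum\psi\le1$
satisfies $\psi\le c\,2^{-\mathcal K}$ for a constant $c$ depending on $\psi$.

A \emph{computable Bayesian model} \cite[Def.~2.1]{TroianiMurfet} on a rational box is a computable
family of distributions on blocks of a fixed length, with a computable Lipschitz constant and a
computable positive lower bound, together with a prior density whose dyadic cells have computable
masses. Its \emph{description} $\mathfrak m$ lists the programs and constants involved.

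\begin{theorem}[{Troiani and Murfet \cite[Thms.~2.15 and 2.17]{TroianiMurfet}}]
\label{thm:TM}
For every computable Bayesian model with description $\mathfrak m$ and every string $z$ of $n$
samples,
\[
M(z)\ \ge\ 2^{-\mathcal K(\mathfrak m)-C}\,Z_n(z).
\]
\end{theorem}

They construct one procedure which, given $\mathfrak m$ and random bits, prints an extension of $z$
with probability at least $e^{-\pi^2/6}Z_n(z)$. The form above follows because $M$ dominates the
machine that first decodes $\mathfrak m$ from a prefix program and then runs this procedure.

\section{Singular learning theory}
\label{sec:slt}

Let $W$ be a box with the uniform prior. Let $p(\cdot\mid w)$ be a family of positive distributions
on a finite set, real-analytic in $w$ near $W$. For $q=p(\cdot\mid w_0)$ with $w_0\in W$, put
\[
K(w)=\sum_sq(s)\log\frac{q(s)}{p(s\mid w)},\qquad L_n(w)=-\frac1n\sum_{i=1}^n\log p(X_i\mid w).
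\]

\begin{theorem}[{Watanabe \cite[Chs.~6 and 7]{Watanabe2009}}]
\label{thm:watanabe}
If $K$ is not identically zero, there are a rational $\lambda>0$ and an integer $m\ge1$ such that
$\phi\{K\le t\}$ lies between positive constant multiples of $t^\lambda(\log(1/t))^{m-1}$ for small
$t$. With these $\lambda$ and $m$, \eqref{eq:watanabe} holds for samples drawn i.i.d.\ from $q$.
\end{theorem}

Our networks satisfy these hypotheses, and varying $v_0$ shows that $K$ is not identically zero.
The second derivative of $\xi\mapsto\log(1+e^\xi)$ is at most $\frac14$ and has a positive lower
bound on each compact interval. Hence, for some $c>0$ depending on the network,
\[
c\max_x|N_w(x)-N_{w_0}(x)|^2\ \le\ K(w)\ \le\ \frac18\max_x|N_w(x)-N_{w_0}(x)|^2
\qquad(w\in W).
\]
Together with Theorem~\ref{thm:watanabe}, this gives \eqref{eq:volume}.

\renewcommand{\refname}{Bibliography}
\begin{thebibliography}{99}

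\bibitem{Aoyagi}
M.~Aoyagi.
Consideration on the learning efficiency of multiple-layered neural networks with linear units.
\emph{Neural Networks}, 172:106132, 2024.

\bibitem{CMW}
J.~Clift, D.~Murfet, and J.~Wallbridge.
Geometry of program synthesis.
arXiv:2103.16080, 2021.

\bibitem{HutterQuarelCatt}
M.~Hutter, D.~Quarel, and E.~Catt.
\emph{An Introduction to Universal Artificial Intelligence}.
Taylor and Francis, 2024.

\bibitem{Kurumadani}
Y.~Kurumadani.
Upper bounds for local learning coefficients of three-layer neural networks.
arXiv:2603.12785, 2026.

\bibitem{Lau}
E.~Lau, Z.~Furman, G.~Wang, D.~Murfet, and S.~Wei.
The local learning coefficient: a singularity-aware complexity measure.
arXiv:2308.12108, 2023.

\bibitem{Leshno}
M.~Leshno, V.~Ya.~Lin, A.~Pinkus, and S.~Schocken.
Multilayer feedforward networks with a nonpolynomial activation function can approximate any
function.
\emph{Neural Networks}, 6(6):861--867, 1993.

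\bibitem{LiVitanyi}
M.~Li and P.~Vit\'anyi.
\emph{An Introduction to Kolmogorov Complexity and Its Applications}.
Springer, fourth edition, 2019.

\bibitem{MurfetTroiani}
D.~Murfet and W.~Troiani.
Programs as singularities.
arXiv:2504.08075, 2025.

\bibitem{Musat}
T.~Mu\c{s}at.
Minimum neural weight norm $=$ Kolmogorov complexity.
arXiv:2605.10878, 2026.

\bibitem{NagayasuWatanabe}
S.~Nagayasu and S.~Watanabe.
Bayesian free energy of deep ReLU neural network in overparametrized cases.
arXiv:2303.15739, 2023.

\bibitem{OmlinGiles}
C.~W.~Omlin and C.~L.~Giles.
Constructing deterministic finite-state automata in recurrent neural networks.
\emph{Journal of the ACM}, 43(6):937--972, 1996.

\bibitem{RudelsonVershynin}
M.~Rudelson and R.~Vershynin.
The Littlewood--Offord problem and invertibility of random matrices.
\emph{Advances in Mathematics}, 218(2):600--633, 2008.

\bibitem{TroianiMurfet}
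W.~Troiani and D.~Murfet.
Solomonoff induction and singular integrals.
arXiv:2609.01666, 2026.

\bibitem{Urdshals}
E.~Urdshals, E.~Lau, J.~Hoogland, S.~van Wingerden, and D.~Murfet.
Compressibility measures complexity: minimum description length meets singular learning theory.
arXiv:2510.12077, 2025.

\bibitem{vonNeumann}
J.~von Neumann.
Probabilistic logics and the synthesis of reliable organisms from unreliable components.
In \emph{Automata Studies}, pages 43--98. Princeton University Press, 1956.

\bibitem{Watanabe2001}
S.~Watanabe.
Learning efficiency of redundant neural networks in Bayesian estimation.
\emph{IEEE Transactions on Neural Networks}, 12(6):1475--1486, 2001.

\bibitem{Watanabe2009}
S.~Watanabe.
\emph{Algebraic Geometry and Statistical Learning Theory}.
Cambridge University Press, 2009.

\end{thebibliography}

\end{document}
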